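\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Finite-Time Stability under Model Errors: An Obstruction for Semialgebraic Static Feedback and a Hybrid Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether finite-time stabilization survives small errors in the model. For linear plants with fewer inputs than states, we prove that a semialgebraic static feedback, continuous or discontinuous, can give a settling time bounded by a power of the initial state only if the input matrix lies in a nowhere dense null set determined by the feedback. For every other plant, no locally Lipschitz Lyapunov function satisfies $\dot V\le -cV^\beta$ with $\beta<1$. With a single input, finite-time stability itself is lost for almost every plant. In contrast, for each compact set of controllable plants we give one semialgebraic hybrid controller that achieves such a settling time for all of them, with resets that accumulate as the origin is reached. Locally, it also tolerates quadratic terms, small relative sensor errors, and unknown switches and jumps with an average dwell time.
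\end{abstract}

\section{Introduction}
Hybrid systems combine flows with jumps. They arise as models of plants, and also as controllers that achieve what continuous feedback cannot; see \cite{goebel} for the solution concepts and the stability theory. Finite-time stability (FTS)\footnote{FTS also stands for ``finite-time stable'', and similarly for AS.} strengthens asymptotic stability (AS) by requiring that solutions reach the equilibrium. It is usually certified by the inequality $\dot V\le -cV^\beta$, $0<\beta<1$, of \cite{bb00}. The authors in \cite{li} extend this test to hybrid systems. In \cite{garg1,garg2}, Garg and Panagou allow unstable modes and expanding jumps, and require the inequality in a single mode that is active for long enough. Such conditions tolerate much uncertainty in the other modes, but they rest on one mode being FTS. In a control system, this mode is a feedback loop around a plant that is known only approximately. Linear feedback keeps AS for all plants near the model. The question studied here is whether a controller can do the same for FTS.

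The standard finite-time designs use homogeneity \cite{bb05}, high-order sliding modes \cite{levant} or implicit Lyapunov functions \cite{polyakov}. When their exponents are rational, they are all semialgebraic. Their robustness results concern perturbations that respect the weights of a dilation (see, e.g., \cite{rosier}), which a generic small change of the system matrices does not. More recently, the authors in \cite{labbadi} treat switched linear plants whose modes share a dilation; this imposes exact algebraic equations on the matrices. These results do not say whether a better feedback could remove the restriction. In discrete time, \cite{picchiotti} characterizes fixed-time stabilizability of switched linear systems, and \cite{shakouri} exhibits compact sets of plants that no static feedback stabilizes. The sets of plants in this work can be arbitrarily small neighborhoods of a controllable plant, on which AS presents no difficulty.

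In this paper, we show that no semialgebraic static feedback removes the restriction. For each such feedback with $m<n$ inputs and $n$ states, the linear plants that it makes FTS with a power-law settling time form a nowhere dense null set (Theorem~\ref{th:main}). No structure is imposed on the Lyapunov function, which may change from plant to plant. Two shorter results relax the hypotheses in the single-input case and in the presence of sensor errors. We then give a hybrid controller that attains a power-law settling time on any compact set of controllable plants (Theorem~\ref{th:hyb}). To our knowledge, Theorem~\ref{th:main} is the first obstruction to robust finite-time stabilization that covers all semialgebraic static designs.

The main proof starts from the index of an AS equilibrium \cite{kz}, as Brockett's condition does \cite{brockett}. It adapts the quantitative Sard estimates of \cite{yomdin}, the bounded derivative principle of \cite{kreiss}, the reduction of singularly perturbed linear equations \cite{wasow}, and the induction on dimension of \cite{greenberg}. The hybrid controller combines classical ingredients: steering by derivatives of impulses \cite{kailath}, generalized hold functions \cite{kabamba} and switching through a finite list of gains \cite{fu}.

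Section~\ref{sec:main} recalls FTS and presents the results. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:con} concludes. Three lemmas are proved in the appendices.

\section{FTS under Model Errors}\label{sec:main}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm. The \emph{degree} of a continuous map without zeros on a sphere is the Brouwer degree of any continuous extension to the ball. The \emph{tangent cone} $\mathcal T(Y)$ of a set $Y$ consists of the limits of $y_i/r_i$ with $y_i\in Y$ and $r_i\downarrow0$. Throughout, $r>0$ is a small parameter, and constants written as $C$ or $O(\cdot)$ do not depend on $r$. We set $S(y)=y/\sqrt{1+y^2}$.

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is, and \emph{Nash} if it is also smooth, and hence analytic. We use the following standard facts \cite{bcr,vdd}.
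\begin{itemize}
\item[(S1)] Sets defined from semialgebraic data by first-order formulas are semialgebraic, and choices can be made semialgebraically. A semialgebraic set splits into finitely many cylindrical Nash cells on which given semialgebraic maps are Nash.
\item[(S2)] If $Y\ne\emptyset$ is semialgebraic, then $\dim(\bar Y\setminus Y)<\dim Y$. Applied to $\{(y/r,r):y\in Y,\,r>0\}$, this gives $\dim\mathcal T(Y)\le\dim Y$.
\item[(S3)] In a semialgebraic family of functions of one variable, each member is $C^1$, monotone and of constant sign between a uniformly bounded number of points.
\item[(S4)] A positive semialgebraic function of $r$ lies between $r^\mu$ and $r^{-\mu}$ for some $\mu$ and all small $r$. If it tends to zero, it is at most $r^{1/\mu}$ for some $\mu$. If $\chi\ge0$ is continuous and semialgebraic on a compact set, with zero set $Z\neq\emptyset$, then $\dist(\cdot,Z)^\mu\le C\chi$ for some $\mu\in\mathbb N$.
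\item[(S5)] A closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities. A continuous semialgebraic map on an open set can be approximated by a Nash map within any positive continuous semialgebraic tolerance.
\end{itemize}
Let $U$ be a nonempty open box. By (S1), if $U\times(0,r_0)$ is split into finitely many semialgebraic sets, one of them contains a smaller set of the same form. We call the passage to that set \emph{shrinking}.

\subsection{Overview of FTS}
Stability notions refer to all solutions of a differential equation or inclusion. The origin is FTS if it is Lyapunov stable and every solution starting near it reaches it in finite time.

\begin{Definition}[\textbf{Power-law FTS}]
The origin is power-law FTS if it is Lyapunov stable and there exist $C,\gamma>0$ such that every solution starting near it satisfies $x(t)=0$ for $t\ge C\|x(0)\|^\gamma$.
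\end{Definition}

Suppose that a continuous positive definite function $V$ satisfies
\begin{equation}\label{eq:bb}
\dot V\le -cV^\beta,\qquad c>0,\quad 0<\beta<1,
\end{equation}
along all solutions near the origin, in the Dini sense. Then the settling time is at most $V(x(0))^{1-\beta}/(c(1-\beta))$ \cite{bb00}. Hence the origin is power-law FTS whenever $V$ is H\"older continuous at the origin, and in particular when $V$ is locally Lipschitz. AS homogeneous systems of negative degree are also power-law FTS \cite{bb05,levant}.

\subsection{Main result}
Consider the closed loop
\begin{equation}\label{eq:cl}
\dot x\in Ax+BK(x),\qquad A\in\R^{n\times n},\ B\in\R^{n\times m}.
\end{equation}

\begin{Assumption}\label{as:K}
We have $1\le m<n$. The feedback $K:\R^n\rightrightarrows\R^m$ is locally bounded, has nonempty convex values, and has a closed semialgebraic graph.
\end{Assumption}

This covers every continuous semialgebraic feedback, and the Filippov regularization of every locally bounded semialgebraic one. Polynomials, rational powers, signs, saturations and implicit algebraic definitions may be combined freely.

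We need three lemmas. The first identifies the exceptional input matrices and replaces $K$ by a smooth map.

\begin{Lemma}\label{lem:smooth}
Under Assumption~\ref{as:K}, there exist a compact semialgebraic subset $\Gamma$ of the graph of $K$ and a closed semialgebraic set $\mathcal E\subset\R^{n\times m}$ with $\dim\mathcal E<nm$, such that the following holds. Let $B\notin\mathcal E$, let the origin of \eqref{eq:cl} be AS, and let $N\ge2$. Then $B$ has rank $m$, and there exist a Nash map $k_N:\R^n\setminus\{0\}\to\R^m$ and $c\in(0,1]$ such that:
\begin{itemize}
\item[(i)] $\dist((x,k_N(x)),\Gamma)\le\|x\|^N$ for all small $x\neq0$;
\item[(ii)] with $F_N(x)\triangleq Ax+Bk_N(x)$, the map $-F_N$ has degree $1$ on every small sphere about the origin;
\item[(iii)] for each large $\lambda$, we have $\|\lambda x-Bk_N(x)\|\ge c\lambda\|x\|$ on a punctured neighborhood of the origin that depends on $\lambda$.
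\end{itemize}
\end{Lemma}

The second lemma provides directions along which a bounded semialgebraic map varies at a bounded rate.

\begin{Lemma}\label{lem:lift}
Let $U$ be a nonempty open box. Let $G$ and $\Psi$ below be bounded maps, semialgebraic jointly in all their arguments.
\begin{itemize}
\item[(i)] If $G(\eta,r)$ is defined on $U\times(0,r_0)$, then after shrinking, $G$ is Nash and $\partial_\eta G$ is bounded.
\item[(ii)] Let $\mathcal M$ be a closed ball or a compact Nash submanifold of a Euclidean space. Let $\Psi(\eta,z,r)$ be $C^1$ in $(\eta,z)\in U\times\mathcal M$. Then there exist $\eta_0\in U$ and $C_1$ such that, for each small $r$, some continuous field of linear maps $H_r(z)$ with values in the tangent space $T_z\mathcal M$ satisfies
\[
\|H_r\|+\|\partial_\eta\Psi+\partial_z\Psi\,H_r\|\le C_1
\]
at $(\eta_0,z,r)$ for all $z\in\mathcal M$.
\item[(iii)] Let $\Psi(p,z)$ be $C^1$ in $z\in\R^d\setminus\{0\}$, and let $0<\delta\le1$. Then there exists $R^*$ with the following property. For all $p$ and $R_0>0$, there exist $R\in[R_0,R^*R_0]$ and a continuous vector field $e$ on $\{\|z\|\le R\}$, zero near the origin, such that $\|e\|\le2R$ and $\|\partial_z\Psi\,e\|\le1$ everywhere, and $\|e(z)-z\|\le\delta R$ for $\|z\|=R$.
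\end{itemize}
\end{Lemma}

The third lemma solves a stiff linear equation with a polynomial loss, where Gr\"onwall's inequality would give an exponential one.

\begin{Lemma}\label{lem:lin}
Let $I\subseteq[0,1]$ be an open interval, $\ell\ge1$ and $\epsilon>0$. Let $M:I\times(0,r_0)\to\R^{d\times d}$ be Nash, with $\|M(s,r)\|\le r^{-\ell}$. Then, for each small $r$, there exist a compact interval $J\subset I$ of length at least $r^{2\epsilon}$ and a linear operator $\mathcal R$ on $C(J,\R^d)$ such that $\|\mathcal R\|\le r^{-d\ell}$ and $(\partial_s-M)\mathcal Rg=g$ for all $g$.
\end{Lemma}

The lemmas are proved in Appendices~\ref{app:1}--\ref{app:3}. We can now state the obstruction.

\begin{Theorem}\label{th:main}
Under Assumption~\ref{as:K}, there exists a closed semialgebraic set $\mathcal E\subset\R^{n\times m}$ with $\dim\mathcal E<nm$, depending only on $K$, such that for every $B\notin\mathcal E$ and every $A$, the origin of \eqref{eq:cl} is not power-law FTS. More precisely, if the origin is AS, then for every $\gamma>0$ and all small $r$, some solution remains in $\{r/4\le\|x\|\le4r\}$ for a time of at least $r^\gamma$.
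\end{Theorem}

\begin{proof}
Power-law FTS implies AS, so it suffices to prove the second statement. Take $\Gamma$ and $\mathcal E$ from Lemma~\ref{lem:smooth}, and fix a rational $\epsilon\in(0,1/2)$ with $4\epsilon\le\gamma$.

\emph{Step 1: slow points.} Let $N\ge2$, let $\Phi$ be a bounded vector-valued Nash map on $\R^n\setminus\{0\}$, and define
\[
|v|_x\triangleq\|v\|/\|x\|+\|D\Phi(x)v\|.
\]
We claim that
\begin{equation}\label{eq:slow}
\liminf_{x\to0}|F_N(x)|_x<\infty .
\end{equation}
Suppose instead that $|F_N(x)|_x\to\infty$ as $x\to0$.

Set $\delta=c/4$, and let $\lambda\ge4\|A\|/c$ be any value allowed in Lemma~\ref{lem:smooth}(iii). By Lemma~\ref{lem:lift}(iii), there are arbitrarily small spheres carrying a continuous field $e$ with $\|e(x)-x\|\le\delta\|x\|$ and $|e(x)|_x\le3$. If such a sphere is small enough, then $se\ne F_N$ on it for all $s\in[0,\lambda]$. Hence $\lambda e-F_N$ has degree $1$ there, by Lemma~\ref{lem:smooth}(ii). This map differs from $\lambda x-Bk_N(x)$ by at most $c\lambda\|x\|/2$. By Lemma~\ref{lem:smooth}(iii), the latter map has degree $1$ on this sphere, and so on all small spheres.

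Choose orthonormal coordinates $x=(x_1,x_2)\in\R^{n-m}\times\R^m$ in which the range of $B$ is $\{x_1=0\}$. Write $Ax=(A_1x,A_2x)$ and $Bk_N(x)=(0,g(x))$. By the reduction property of the degree \cite[\S4]{deimling}, the map $x_2\mapsto\lambda x_2-g(0,x_2)$ has degree $1$ on small spheres of $\R^m$. Let $\|\eta\|\le1$ and $\|z\|=R\ge2/c$, with $rR$ small. Lemma~\ref{lem:smooth}(iii) gives
\begin{equation}\label{eq:bdry}
\|\lambda rz-g(r\eta,rz)\|\ge c\lambda rR-\lambda r\ge c\lambda rR/2.
\end{equation}
Moving $\eta$ to zero, we conclude that $z\mapsto\lambda rz-g(r\eta,rz)$ has degree $1$ on $\{\|z\|=R\}$.

Since $m<n$, there is an open box $U\subset\{1/2<\|\eta\|<1\}$. Define $\Psi(\eta,z,r)=\Phi(r\eta,rz)$ for $\eta\in U$. Let $R^*$ be given by Lemma~\ref{lem:lift}(iii) with $p=(\eta,r)$, and put $R_1=2R^*/c$. Let $\eta_0$, $C_1$ and $H_r$ be given by Lemma~\ref{lem:lift}(ii) for the ball of radius $R_1$. For each small $r$, take $R\in[2/c,R_1]$ and $e$ from Lemma~\ref{lem:lift}(iii) with $p=(\eta_0,r)$. At the points $x=(r\eta_0,rz)$ with $\|z\|\le R$, define
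\[
v(x)=\big(A_1x,\ H_r(z)A_1x+\lambda re(z)\big).
\]
We have $r/2\le\|x\|\le r(1+R_1)$ and
\[
D\Phi(x)v=(\partial_\eta\Psi+\partial_z\Psi\,H_r)A_1x/r+\lambda\,\partial_z\Psi\,e .
\]
Thus, for fixed $\lambda$, $|v(x)|_x$ is bounded independently of $r$.

The first block of $v-F_N$ is zero. On $\{\|z\|=R\}$, its second block differs from $\lambda rz-g(x)$ by at most
\[
r(C_1+1)(1+R_1)\|A\|+c\lambda rR/4.
\]
The constants $C_1$ and $R_1$ do not depend on $\lambda$ or $r$. Fix $\lambda$ so large that this bound is less than $c\lambda rR/2$. By \eqref{eq:bdry}, the second block has degree $1$, so it vanishes somewhere in the ball. At that point $F_N(x)=v(x)$. Letting $r\to0$ gives a contradiction, which proves \eqref{eq:slow}.

\emph{Step 2: approximate solutions of every order.} Let $Z\subset\R^{2n}$ be compact and semialgebraic. An \emph{$N$-approximation of $Z$} is a semialgebraic map $X(s,r)$, polynomial in $s$, that satisfies
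\[
r/2\le\|X\|\le2r,\qquad \dist\big((X,r^{-2\epsilon}\partial_sX),Z\big)\le r^N
\]
on $I\times(0,r_0)$, for some nonempty open interval $I\subseteq[0,1]$ and some $r_0>0$. We claim that
\[
Z_0\triangleq\{(x,Ax+Bu):(x,u)\in\Gamma\}
\]
has an $N$-approximation for every $N\in\mathbb N$.

By (S5), $Z_0=\bigcup_a\bigcap_b\{Q_{ab}\ge0\}$ for finitely many polynomials $Q_{ab}$. By (S4), on a ball about the origin containing $Z_0$,
\begin{equation}\label{eq:loj}
\dist(\cdot,Z_0)^\mu\le C\min_a\max_b\max\{0,-Q_{ab}\}.
\end{equation}
Put $N_1=\mu N+1$, choose an integer $j\ge N_1/\epsilon$, and let $\mathcal D$ be the derivative along $F_{N_1}$. Call \emph{basic} the coordinates of $x$ and the functions $Q_{ab}(x,F_{N_1}(x))$. Let $\phi$ range over the functions $\mathcal D^i\chi$ with $\chi$ basic and $0\le i\le j$. By (S4), there is an integer $l_0\ge N_1/\epsilon$ such that $|\phi(x)|\le\|x\|^{-l_0\epsilon}$ for all such $\phi$ and all small $x$. Apply \eqref{eq:slow}, for $F_{N_1}$, to the map $\Phi$ with components
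\[
S\big(\phi(x)\|x\|^{-l\epsilon}\big),\qquad l\in\mathbb Z,\ |l|\le l_0.
\]
By (S1), we obtain a semialgebraic curve $x_r$ with $\|x_r\|=r$ along which $\|F_{N_1}\|\le Cr$ and $\|\mathcal D\Phi\|\le C$.

For a given $\phi$, take the largest $l\le l_0$ with $|\phi(x_r)|\le r^{l\epsilon}$. Since $S'\ge2^{-3/2}$ on $[-1,1]$, the corresponding component of $\Phi$ gives $|\mathcal D\phi(x_r)|\le Cr^{l\epsilon}$. Either $l=l_0$ or $r^{l\epsilon}<r^{-\epsilon}|\phi(x_r)|$. In both cases $|\mathcal D\phi(x_r)|\le Cr^{-\epsilon}(|\phi(x_r)|+r^{N_1})$. By induction, every basic $\chi$ satisfies
\begin{equation}\label{eq:jets}
|\mathcal D^i\chi(x_r)|\le Cr^{-i\epsilon}\big(|\chi(x_r)|+r^{N_1}\big),\quad i\le j+1.
\end{equation}

Let $\hat x(t)$ be the Taylor polynomial of degree $j+1$ of the solution of $\dot x=F_{N_1}(x)$, $x(0)=x_r$. As polynomials in $\tau=t/r^\epsilon$, the curves $\hat x$ and $d\hat x/dt$ have coefficients $O(r)$ and $O(r^{1-\epsilon})$, by \eqref{eq:jets}. Hence $q=Q_{ab}(\hat x,d\hat x/dt)$ is a polynomial in $\tau$ with bounded coefficients. For $i\le j$, its $i$-th derivative in $t$ at zero is $\mathcal D^i\chi(x_r)$, where $\chi$ is the basic function given by $Q_{ab}$. Therefore, for $0\le t\le r^{2\epsilon}$,
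\[
|q(t)-q(0)|\le Cr^\epsilon\big(|q(0)|+r^{N_1}\big)+Cr^{(j+1)\epsilon}.
\]
By Lemma~\ref{lem:smooth}(i), there is an index $a$ such that $q(0)\ge-Cr^{N_1}$ for all $b$. The last estimate preserves these inequalities on $[0,r^{2\epsilon}]$, with a larger $C$. Also $\hat x(t)=x_r+O(r^{1+\epsilon})$ there. By \eqref{eq:loj}, $X(s,r)=\hat x(r^{2\epsilon}s)$ is an $N$-approximation of $Z_0$.

\emph{Step 3: reduction to a smooth equation.} Among the compact semialgebraic subsets of $Z_0$ that have $N$-approximations for all $N$, choose $Z$ of least dimension. Split $Z$ into cylindrical Nash cells. Each cell of top dimension has the form
\[
Y=\{(\varphi(y),\psi(y,w)):(y,w)\in\Omega\}.
\]
Here $\Omega$ is open and connected, and $\varphi,\psi$ are Nash. The vector $y=\Pi\varphi(y)$ consists of $d\le n$ coordinates of the first block, and $w$ consists of coordinates of the second block. Define
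\[
G=\Pi\psi,\qquad E=\psi-D\varphi\,G .
\]
Thus $E$ measures the failure of the velocity $\psi$ to be tangent to the image of $\varphi$.

Let $Z'$ be the closure of the union of the cells of lower dimension, the sets $\bar Y\setminus Y$, and the zero sets of $E$ in those cells $Y$ where $E\not\equiv0$. Then $\dim Z'<\dim Z$, so $Z'$ has no $\ell_0$-approximation for some $\ell_0\ge1$. For each $Y$, let $\Omega_r$ be the set of $(y,w)\in\Omega$ whose point in $Y$ is at distance at least $r^{\ell_0}/2$ from $Z'$. This is a compact subset of $\Omega$. By (S4), there is an integer $\ell\ge\ell_0$ such that, for all $Y$ and all small $r$:
\begin{itemize}
\item the $r^\ell$-neighborhood of $\Omega_r$ lies in $\Omega$, and on it the norms of $D\varphi$, $\partial_yG$ and $\partial_y^2G$ are at most $r^{-\ell}$;
\item $\|E\|\ge r^\ell$ on $\Omega_r$, unless $E\equiv0$.
\end{itemize}

Only now do we fix $N=(2n+1)\ell+2$. Take an $N$-approximation $X$ of $Z$, put $p=(X,r^{-2\epsilon}\partial_sX)$, and choose semialgebraically a point $\bar p(s,r)\in Z$ nearest to $p$. By the choice of $\ell_0$, after shrinking we have $\dist(p,Z')>r^{\ell_0}$. Shrinking again, $\bar p$ stays in one cell $Y$, with Nash coordinates $(\bar y,\bar w)\in\Omega_r$. This cell has $d\ge1$, because $\varphi(\bar y)$ is nonzero and tends to zero with $r$. By Lemma~\ref{lem:lift}(i), applied to $(p-\bar p)/r^N$, we may also assume that $\partial_s(p-\bar p)=O(r^N)$. Consequently,
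\begin{align}
\partial_s\varphi(\bar y)&=r^{2\epsilon}\psi(\bar y,\bar w)+O(r^N),\notag\\
\partial_s\bar y&=r^{2\epsilon}G(\bar y,\bar w)+O(r^N),\label{eq:red}
\end{align}
where the second line follows from the first by applying $\Pi$. Together they give $E(\bar y,\bar w)=O(r^{N-\ell-1})=o(r^\ell)$. Hence $E\equiv0$ on this cell.

\emph{Step 4: an exact solution.} We seek a solution $y=\bar y+\zeta$ of $\partial_sy=r^{2\epsilon}G(y,\bar w)$. With $M=r^{2\epsilon}\partial_yG(\bar y,\bar w)$, this equation reads
\[
(\partial_s-M)\zeta=\mathcal N(\zeta).
\]
By \eqref{eq:red}, $\mathcal N(0)=O(r^N)$. On the ball of radius $\varrho\triangleq r^{N-n\ell-1}<r^\ell$, the map $\mathcal N$ has Lipschitz constant at most $r^{-\ell}\varrho$. Take $J$ and $\mathcal R$ from Lemma~\ref{lem:lin}. Then $\|\mathcal R\mathcal N(0)\|=O(r\varrho)$, and $\mathcal R\mathcal N$ has Lipschitz constant at most $r^{-(n+1)\ell}\varrho=r$. So $\mathcal R\mathcal N$ has a fixed point $\zeta$ in the ball of radius $\varrho$ of $C(J,\R^d)$.

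Put $x=\varphi(\bar y+\zeta)$ and $t=r^{2\epsilon}s$. Since $E\equiv0$, we have $\dot x=D\varphi\,G=\psi$. Thus $(x,\dot x)\in Z_0$, and $x$ solves \eqref{eq:cl}. Moreover, $\|x-X\|\le r^{-\ell}\varrho+r^N=o(r)$. This solution stays in $\{r/4\le\|x\|\le4r\}$ for a time of at least $r^{4\epsilon}\ge r^\gamma$.
\end{proof}

The set $\mathcal E$ is nowhere dense and has measure zero. Hence no semialgebraic static feedback gives power-law FTS, or \eqref{eq:bb} with locally Lipschitz $V$, on a nonempty open set of plants with $m<n$. This remains so when $V$, $c$, $\beta$ and the neighborhood depend on the plant. The condition $m<n$ is sharp: for $m=n$, the feedback $u=-x/\|x\|^{1/2}$ gives power-law FTS for every $A$ and every $B$ with $B+B^\top$ positive definite.

\begin{Remark}
A constant calibration error $u\in K(Tx)$, with $T$ invertible, turns the plant into $(TAT^{-1},TB)$. So even for an exactly known plant with $\operatorname{rank}B=m$, almost every $T$ destroys power-law FTS.
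\end{Remark}

With one input, an elementary argument gives a stronger conclusion. It applies to feedbacks definable in any o-minimal structure on the real field \cite{vdd}, which allows real powers, exponentials and logarithms.

\begin{Proposition}\label{pr:si}
Let $n\ge2$, and let $k:\R^n\to\R$ be locally bounded and definable in such a structure. For all $b$ outside a nowhere dense null set and all $A$, the origin of $\dot x=Ax+bk(x)$, with Filippov solutions, is not FTS.
\end{Proposition}

\begin{proof}
For unit vectors $\omega$, the limit of $k(r\omega)/r$ as $r\to0$ exists in $[-\infty,\infty]$. By cell decomposition, the following holds near each $\omega$ outside a set of dimension at most $n-2$. The quotient is continuous, and monotone in small $r$. Its limit is finite and continuous, or identically $+\infty$, or identically $-\infty$. The convergence is then locally uniform, by Dini's theorem.

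Let $\pm b/\|b\|$ both avoid that set, and write $x=\eta+zb$ with $\eta\perp b$. Then $\|\dot\eta\|\le C\|x\|$ and $|\dot z-u|\le C\|x\|$, where $u$ is the applied input. For small $\delta>0$, on each of the two cones $\{\|\eta\|<\pm2\delta z\}$, either $k(x)/z\ge-C$ near the origin, or $k(x)/z\to-\infty$ as $x\to0$. In a cone of the first kind, $\frac{d}{dt}|z|\ge-C|z|$. In a cone of the second kind, $\delta|z|-\|\eta\|$ is strictly decreasing near the origin, so the part where it is positive cannot be entered.

Consider a solution that starts with $\|\eta\|>\delta|z|$ and stays near the origin. While it is nonzero, $W=\max\{\|\eta\|,\delta|z|\}$ satisfies $\dot W\ge-CW$ almost everywhere. So it never reaches the origin. If the origin is Lyapunov stable, such solutions start arbitrarily close to it.
\end{proof}

If time-varying sensor errors are allowed, there is a simpler obstruction. It needs no algebraic assumption and covers dynamic controllers.

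\begin{Proposition}\label{pr:noise}
Let $\operatorname{rank}B<n$, let $k$ and $g$ be continuous, and consider
\[
\dot x=Ax+Bk(x+w,\xi),\qquad\dot\xi=g(x+w,\xi).
\]
Suppose that $(x,\xi)=0$ is AS for $w=0$, and let $0<\bar w\le1$. Then $A\ne0$, and there are solutions with $\|w\|\le\bar w\|x\|$ that start arbitrarily near the origin and have $x(t)\ne0$ for $0\le t\le\log(1+\bar w/2)/\|A\|$.
\end{Proposition}

\begin{proof}
For $w=0$, the closed-loop vector field has nonzero degree on small spheres (see \cite{kz} or Appendix~\ref{app:1}), so it takes every direction on them. Let $\eta$ be a unit vector orthogonal to the range of $B$. Each small sphere contains a point $(\bar x,\bar\xi)$ where the field equals $(a\eta,0)$ with $a>0$. Then $a=\eta^\top A\bar x$, so $A\bar x\ne0$ and $a\le\|A\|\|\bar x\|$. Start at this point and take $w=\bar x-x$. There is a solution with $\xi\equiv\bar\xi$ and $\dot w=Aw-a\eta$. On the stated interval,
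$\|w\|\le(e^{\|A\|t}-1)\|\bar x\|\le\bar w\|\bar x\|/2$. Hence $\|x\|\ge\|\bar x\|/2$ and $\|w\|\le\bar w\|x\|$.
\end{proof}

\subsection{A hybrid controller}
Next, we show that resets in the controller remove these obstructions. As in \cite{garg1}, the plant may have several flows and jump maps:
\begin{equation}\label{eq:plant}
\dot x=f_{\sigma_f}(x,u),\qquad x^+=g_{\sigma_g}(x).
\end{equation}
The controller sees only $y=x+w$, where $\|w\|\le\|x\|/8$. It knows neither the modes nor the switching signals. An \emph{event} is a switch of $\sigma_f$ or a jump of $x$.

\begin{Assumption}\label{as:modes}
There are a compact set $\mathcal P$ of controllable pairs and a constant $L$ such that each $f_i$ is continuous and satisfies
\[
\|f_i(x,u)-A_ix-B_iu\|\le L(\|x\|+\|u\|)^2
\]
on a fixed neighborhood of the origin, with $(A_i,B_i)\in\mathcal P$. Also $\|g_j(x)\|\le L\|x\|$ for all $j$ and $x$.
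\end{Assumption}

\begin{Assumption}\label{as:dwell}
Each closed interval of length $t_d>0$ contains at most $N_0$ events.
\end{Assumption}

Assumption~\ref{as:dwell} holds under any average dwell time. By controllability and compactness, there are finitely many tuples $(L_{q,0},\dots,L_{q,n-1})$, $q=1,\dots,n_q$, such that each $(A,B)\in\mathcal P$ satisfies
\begin{equation}\label{eq:cover}
\Big\|I-\sum_{l=0}^{n-1}A^lBL_{q,l}\Big\|\le\frac18
\end{equation}
for some $q$. Let $\omega(\tau)$ be the multiple of $\tau^n(1-\tau)^n$ with integral $1$ on $[0,1]$. With $\gamma=1/(3n)$, define $h(\xi)=h_0\min\{\|\xi\|^\gamma,\|\xi\|^{-\gamma}\}$ and $h(0)=0$.

The controller stores a sample $\xi$, a timer $\theta\in[0,h(\xi)]$ and an index $q$. During flows, $\xi$ and $q$ are constant, $\dot\theta=1$, and
\begin{equation}\label{eq:u}
u=-\sum_{l=0}^{n-1}h^{-l-1}\omega^{(l)}(\theta/h)L_{q,l}\,\xi,\qquad h=h(\xi).
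\end{equation}
When $\theta=h(\xi)$, it resets by $\xi^+=y$, $\theta^+=0$ and
\begin{equation}\label{eq:reset}
q^+=\begin{cases}q,&\|y\|\le\frac23\|\xi\|,\\ q+1\pmod{n_q},&\text{otherwise}.\end{cases}
\end{equation}
When $\xi=y=0$, it rests with $u=0$. If the resets accumulate at a time at which $(x,\xi,\theta)\to0$, the solution is continued by zero. All data of this controller are semialgebraic.

\begin{Theorem}\label{th:hyb}
Under Assumptions~\ref{as:modes} and~\ref{as:dwell}, there exists $h_0>0$ such that $(x,\xi,\theta)=0$ is power-law FTS for \eqref{eq:plant}, \eqref{eq:u}, \eqref{eq:reset}, uniformly over the modes, the switching signals, the sensor errors and the initial index. If all flows are linear, then every solution, from any initial state, reaches zero by time $t_d$.
\end{Theorem}

\begin{proof}
Call the interval up to a reset a \emph{pulse}. A pulse \emph{fails} if it ends in the second case of \eqref{eq:reset}. It is \emph{clean} if it starts with a reset and contains no event. Let $\rho=\|x\|+\|\xi\|$ at the start of a pulse, and take $h_0\le\min\{1,t_d\}$. For small $\rho$, \eqref{eq:u} gives $\|u\|\le Ch^{-n}\|\xi\|\le C\rho^{2/3}$. The pulse contains at most $N_0$ jumps, so Gr\"onwall's inequality gives
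\begin{equation}\label{eq:pulse}
\|x(t)\|+\|u(t)\|\le C\rho^{2/3}
\end{equation}
throughout it.

Consider a clean pulse on $[0,h]$ in a linear mode $(A,B)$, with an index $q$ satisfying \eqref{eq:cover}. Integrating the $l$-th term of \eqref{eq:u} by parts $l$ times yields
\[
x(h)=e^{Ah}x(0)-\int_0^1e^{Ah(1-\tau)}\omega(\tau)\,d\tau\sum_{l=0}^{n-1}A^lBL_{q,l}\,\xi .
\]
Since $\|\xi-x(0)\|\le\|x(0)\|/8$, we obtain $\|x(h)\|\le(\frac{17}{64}+O(h_0))\|x(0)\|$, uniformly on $\mathcal P$. Choose $h_0$ so that this factor is at most $1/3$. By \eqref{eq:pulse}, nonlinear terms add $O(\rho^{4/3})$, so the factor remains at most $1/2$ for small $\rho$. Then $\|y(h)\|\le\frac98\cdot\frac12\cdot\frac87\|\xi\|<\frac23\|\xi\|$, and the pulse does not fail.

It follows that a block of consecutive clean pulses contains at most $n_q-1$ failures. At most $N_0+1$ of the pulses completed by time $t_d$ are not clean, so at most $P\triangleq(N_0+1)n_q$ of them fail. Between failures, $\|\xi\|$ is multiplied by at most $2/3$ at each reset. Also $\|x\|\le\frac87\|\xi\|$ after each reset. By \eqref{eq:pulse} and induction, if the initial value $\rho_0$ is small, then $\rho\le C\rho_0^{(2/3)^P}$ for all these pulses. This justifies the smallness used above.

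A run of pulses up to and including a failure, or an unending run without failures, lasts at most $2h_0/(1-(2/3)^\gamma)$. Decrease $h_0$ so that $P+1$ such runs last less than $t_d$. Then, before time $t_d$, either a sample equals zero or the resets accumulate with $\xi\to0$. In both cases $(x,\xi,\theta)$ reaches zero, by \eqref{eq:pulse}. The bound on $\rho$ and \eqref{eq:pulse} give Lyapunov stability. Summing the geometric series again bounds the settling time by $C\rho_0^{\gamma(2/3)^P}$. For linear flows, the count of failures and the bound $t_d$ do not require $\rho_0$ to be small.
\end{proof}

\begin{Remark}
During a pulse, an underactuated plant may travel far along the uncertain range of $B$, so that the measurement says little about the remaining error. The controller ignores the measurement until this excursion has been undone. A static feedback has to act on it throughout.
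\end{Remark}

\section{Example}\label{sec:ex}
Consider a double integrator with a small cross-coupling $\alpha$:
\[
\dot x_1=x_2+\alpha u,\qquad\dot x_2=u,
\]
with $u=-\sign(x_1)|x_1|^{1/3}-\sign(x_2)|x_2|^{1/2}$. For $\alpha=0$, the function $\frac34|x_1|^{4/3}+\frac12x_2^2$ and the invariance principle give AS. The loop is homogeneous of negative degree, so it is power-law FTS. The graph of the feedback is tangent to the plane $\{x_1=0\}$, and the construction in Appendix~\ref{app:1} gives $\mathcal E=\{b\in\R^2:b_1=0\}$. Thus only $\alpha=0$ is exceptional.

The loss of FTS can be seen directly. Put $\eta=x_1-\alpha x_2$, so that $\dot\eta=x_2$. Let $\alpha>0$. Where $|\eta|=\alpha|x_2|/2\neq0$, the states $x_1$ and $x_2$ have the same sign, and so
\[
\tfrac{d}{dt}\big(\tfrac\alpha2|x_2|-|\eta|\big)\le-\tfrac\alpha2|x_2|^{1/2}+|x_2|.
\]
While $|x_2|<\alpha^2/4$, a solution therefore cannot leave $\{|\eta|>\alpha|x_2|/2\}$, where $|\eta(t)|\ge e^{-2t/\alpha}|\eta(0)|$. For $\alpha<0$, we have $u/x_2\to+\infty$ at the vertex of the cone $\{|\eta|<|\alpha|x_2/2\}$, and the origin is unstable. In this example, both effects appear in a neighborhood of the origin that shrinks with $\alpha$.

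For the hybrid controller, take $n_q=1$, $L_{1,0}=[0\ \ 1]$ and $L_{1,1}=[1\ \ 0]$. The left side of \eqref{eq:cover} equals $|\alpha|$. By Theorem~\ref{th:hyb}, with $\omega(\tau)=30\tau^2(1-\tau)^2$, $\gamma=1/6$ and $h_0$ small, the input
\[
u=-h^{-1}\omega(\theta/h)\xi_2-h^{-2}\omega'(\theta/h)\xi_1
\]
gives global FTS with a bounded settling time for all $|\alpha|\le1/8$.

\section{Conclusions and Future Work}\label{sec:con}
We showed that a semialgebraic static feedback with fewer inputs than states gives power-law FTS only for a nowhere dense null set of linear plants. When the FTS mode of a hybrid system is obtained in this way, condition \eqref{eq:bb} with a locally Lipschitz function relies on exact knowledge of an algebraic relation satisfied by the input matrix. A hybrid controller needs no such knowledge.

Three questions remain open. For $m\ge2$, Theorem~\ref{th:main} does not exclude FTS with a settling time that obeys no power law. It also does not cover general continuous feedbacks, which may oscillate infinitely often near the origin. Finally, for time-invariant dynamic controllers, Proposition~\ref{pr:noise} gives an obstruction under sensor errors, but we do not know whether constant model errors alone produce one.

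\appendices

\section{Proof of Lemma 1}\label{app:1}
\begin{proof}
\emph{Smoothing.} For $\delta>0$, define
\[
K_\delta(x)=\operatorname{conv}\bigcup_{\|x'-x\|<\delta}K(x')+\{u:\|u\|<\delta\}.
\]
As a map of $(x,\delta)$, it has convex values and an open semialgebraic graph. Take a semialgebraic selection, and split the domain into cells on which it is continuous. Each cell is a semialgebraic retract of an open neighborhood. Since the graph is open, the selection extends continuously from each cell to a selection on an open semialgebraic neighborhood. A finite semialgebraic partition of unity gives a continuous selection, and (S5) gives a Nash selection $\kappa(x,\delta)$.

Let $\Gamma$ be the set of limits of $(x_i,\kappa(x_i,\delta_i))$ with $\|x_i\|\le1$ and $\delta_i\to0$. It is compact and semialgebraic. It lies in the graph of $K$, because $K$ is upper semicontinuous with compact convex values. By (S2), $\dim\Gamma\le n$. The largest distance from $(x,\kappa(x,\delta))$ to $\Gamma$, over $\|x\|\le1$, tends to zero with $\delta$. By (S4), it is at most a positive power of $\delta$. Hence $k_N(x)=\kappa(x,\|x\|^{N'})$ satisfies (i) for all large integers $N'$.

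\emph{Degree.} By the converse theorem of \cite{teel}, AS gives a smooth positive definite $V$ near the origin with $\nabla V(x)^\top v<0$ for all $x\ne0$ and $v\in Ax+BK(x)$. At an isolated critical point that is a minimum, a gradient has degree $1$ \cite{amann}. Fix a small sphere of radius $r$. For all small $\delta$, we have $\nabla V(x)^\top(Ax+B\kappa(x,\delta))<0$ on it, so $-Ax-B\kappa(x,\delta)$ has degree $1$. Consider the supremum of those $\bar\delta\le1$ for which this map has no zero on the sphere whenever $\delta\le\bar\delta$. It is a positive semialgebraic function of $r$, so it exceeds $r^{N'}$ for large $N'$ and small $r$. Homotopy in $\delta$ gives (ii).

\emph{The exceptional set.} Define $\mathcal C=\mathcal T(\Gamma)$ and
\begin{align*}
\mathcal W&=\{M:(Mu,u)\in\mathcal C\text{ for some }u\ne0\},\\
\mathcal E&=\mathcal T(\mathcal W)\cup\{B:\operatorname{rank}B<m\}.
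\end{align*}
The cone $\mathcal C$ has dimension at most $n$, so its slice $\|u\|=1$ has dimension at most $n-1$. For each $(x,u)$ in this slice, the matrices with $Mu=x$ form an affine space of dimension $nm-n$. Thus $\dim\mathcal W<nm$, and $\dim\mathcal E<nm$ by (S2).

Let $B\notin\mathcal E$. We claim that for some $c\in(0,1]$ and all large $\lambda$,
\begin{equation}\label{eq:angle}
\|\lambda x-Bu\|\ge2c\lambda\|x\|\quad\text{for all }(x,u)\in\mathcal C.
\end{equation}
Otherwise, there are $\lambda_i\to\infty$ and $(x_i,u_i)\in\mathcal C$ with $x_i\ne0$ such that $d_i=\lambda_ix_i-Bu_i$ is $o(\lambda_i\|x_i\|)$. Then $u_i\ne0$ for large $i$, and $d_i=o(\|u_i\|)$. The matrices $B_i=B+d_iu_i^\top/\|u_i\|^2$ converge to $B$ and satisfy $B_i/\lambda_i\in\mathcal W$. So $B\in\mathcal T(\mathcal W)$, a contradiction.

Suppose that (iii) fails for such a $\lambda$ along a sequence $x_i\to0$. Since $B$ is injective, $(x_i,k_N(x_i))/\|x_i\|$ is bounded. By (i), its limit points lie in $\mathcal C$, and they violate \eqref{eq:angle}.
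\end{proof}

\section{Proof of Lemma 2}\label{app:2}
\begin{proof}
(i) Shrink so that $G$ is Nash and each entry of $\partial_\eta G$ has constant sign and is monotone in $r$. Since $G$ is bounded, the integral over $U$ of the absolute value of each entry is bounded uniformly in $r$. By Fatou's lemma, its limit as $r\to0$ is finite almost everywhere. This limit is semialgebraic, so it is bounded on a smaller closed box. Monotonicity in $r$ gives the claim on that box, after decreasing $r_0$.

(ii) Let $H$ minimize $\|H\|_F^2+\|\partial_\eta\Psi+\partial_z\Psi\,H\|_F^2$ among linear maps into $T_z\mathcal M$, where $\|\cdot\|_F$ is the Frobenius norm. For a ball, $T_z\mathcal M$ is the whole space. The minimizer and the minimum value are continuous in $z$ and semialgebraic. Choose semialgebraically a point $z(\eta,r)\in\mathcal M$ where the minimum value is largest. By (i), after shrinking, the map $(z(\eta,r),\Psi(\eta,z(\eta,r),r))$ has a bounded derivative in $\eta$. The competitor $H=\partial_\eta z(\eta,r)$ shows that the minimum value is bounded at $z(\eta,r)$, and hence on all of $\mathcal M$. Any $\eta_0$ in the smaller box will do.

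(iii) Let $e(z)$ minimize $\|e-z\|^2/\|z\|^2+\|\partial_z\Psi\,e\|^2$, and denote the minimum value by $b(z)^2$, $b\ge0$. Both $e$ and $b$ are continuous. Choose $z(R)$, semialgebraically in $(p,R)$, to maximize $b$ on the sphere of radius $R$. Put $G(R)=(z(R)/R,\Psi(p,z(R)))$. Wherever $z(R)$ is differentiable, the competitor $e=Rz'(R)$ gives $b(z(R))\le R\|G'(R)\|$. Since $G$ is bounded, (S3) gives
\[
\int_0^\infty b(z(R))\frac{dR}{R}\le\int_0^\infty\|G'(R)\|\,dR\le C,
\]
uniformly in $p$. If $\log R^*>C/\delta$, then $b<\delta$ on some sphere of radius $R\in[R_0,R^*R_0]$, and hence on a neighborhood of it. Multiply $e$ by a cutoff with values in $[0,1]$ that is supported in this neighborhood and equals $1$ on the sphere.
\end{proof}

\section{Proof of Lemma 3}\label{app:3}
\begin{proof}
We construct a slowly varying unitary frame in which the equation is almost triangular. Fix an integer $j>d\ell/\epsilon$. Apply Lemma~\ref{lem:lift}(i) repeatedly to $r^\ell M$, so that after shrinking $\partial_s^iM=O(r^{-\ell})$ for $i\le j$.

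Let $\mathcal M$ be the manifold of complete flags in $\mathbb C^d$. We represent a flag by the tuple $P=(P_1,\dots,P_d)$ of orthogonal projections onto its subspaces, with $\operatorname{rank}P_i=i$. This is a compact Nash manifold with Euler characteristic $d!$. The equation $\zeta'=M\zeta$ moves flags along the tangent vector field
\[
\Theta_i(P,M)=(I-P_i)MP_i+P_iM^*(I-P_i).
\]
Let $\mathcal D$ be the derivative along the field $(1,\Theta)$ in the variables $(s,P)$. Let $\Psi(s,P,r)$ list the functions $S(\phi)$, where $\phi$ ranges over the real coordinates of $\mathcal D^iP$, $0\le i\le j$. Lemma~\ref{lem:lift}(ii) gives $s_0$ and continuous tangent fields $H_r$ on $\mathcal M$. Since the Euler characteristic is nonzero, $\Theta(\cdot,M(s_0,r))-H_r$ vanishes at some flag $P^r$. At $(s_0,P^r)$, each $S'(\phi)\mathcal D\phi$ is therefore bounded. By induction on $i$, $\mathcal D^iP=O(1)$ there for $i\le j+1$.

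Take the Taylor polynomial of degree $j+1$ at $s_0$ of the solution through $P^r$. For $|s-s_0|\le r^\epsilon$, let $P(s)$ be its nearest point on $\mathcal M$. This curve has bounded derivatives up to order $j+1$, and at $s_0$ they agree with those of the solution. Taylor's formula gives
\begin{equation}\label{eq:flag}
P'-\Theta(P,M)=O(r^{j\epsilon-\ell}).
\end{equation}

Put $P_0=0$. Choose a unit vector in the range of $P_i(s_0)-P_{i-1}(s_0)$, apply $P_i(s)-P_{i-1}(s)$ to it, and normalize to obtain $q_i(s)$. The matrix $Q=[q_1\ \cdots\ q_d]$ is unitary, and $Q'=O(1)$. In this frame, the coefficient matrix is $T=Q^*MQ-Q^*Q'=O(r^{-\ell})$. Differentiating $P_iq_i=q_i$ and using \eqref{eq:flag}, we get
\[
(I-P_i)q_i'=P_i'q_i=(I-P_i)Mq_i+O(r^{j\epsilon-\ell}).
\]
So the strictly lower triangular part of $T$ is $O(r^{j\epsilon-\ell})$.

The functions $\operatorname{Re}T_{ii}=\operatorname{Re}\operatorname{tr}((P_i-P_{i-1})M)$ of $s$ belong to a fixed semialgebraic family with parameters $(r,P^r)$. By (S3), there is a compact interval $J$ of length at least $r^\epsilon/C\ge r^{2\epsilon}$ on which none of them changes sign. Solve $y'=T_{ii}y+g$ with zero value at the left end of $J$ if $\operatorname{Re}T_{ii}\le0$, and at the right end otherwise. Each of these solution operators has norm at most $1$. Back substitution gives a right inverse of norm $O(r^{-(d-1)\ell})$ for the upper triangular part of the equation. Its product with the lower triangular part is $O(r^{j\epsilon-d\ell})=o(1)$. A Neumann series then gives a right inverse of $\partial_s-T$ with the same order of norm. Returning to the original frame and taking real parts, we obtain $\mathcal R$, with $\|\mathcal R\|\le r^{-d\ell}$ for small $r$.
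\end{proof}

\begin{thebibliography}{99}
\bibitem{goebel} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems}. Princeton Univ. Press, 2012.
\bibitem{bb00} S. P. Bhat and D. S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.
\bibitem{li} Y. Li and R. G. Sanfelice, ``Finite time stability of sets for hybrid dynamical systems,'' \emph{Automatica}, vol. 100, 2019.
\bibitem{garg1} K. Garg and D. Panagou, ``Finite-time stability of hybrid systems: A multiple generalized Lyapunov functions approach,'' arXiv:1906.09109, 2019.
\bibitem{garg2} K. Garg and D. Panagou, ``Finite-time stability of switched and hybrid systems with unstable modes,'' arXiv:1901.08513, 2019.
\bibitem{bb05} S. P. Bhat and D. S. Bernstein, ``Geometric homogeneity with applications to finite-time stability,'' \emph{Math. Control Signals Syst.}, vol. 17, 2005.
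\bibitem{levant} A. Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol. 41, 2005.
\bibitem{polyakov} A. Polyakov, D. Efimov, and W. Perruquetti, ``Finite-time and fixed-time stabilization: Implicit Lyapunov function approach,'' \emph{Automatica}, vol. 51, 2015.
\bibitem{rosier} L. Rosier, ``Homogeneous Lyapunov function for homogeneous continuous vector field,'' \emph{Syst. Control Lett.}, vol. 19, 1992.
\bibitem{labbadi} M. Labbadi, A. Polyakov, and D. Efimov, ``Accelerated stabilization of switched linear MIMO systems using generalized homogeneity,'' arXiv:2602.08903, 2026.
\bibitem{picchiotti} F. Picchiotti, T. Alves Lima, and A. Girard, ``Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems,'' arXiv:2604.26455, 2026.
\bibitem{shakouri} A. Shakouri, M. Heidema, and H. J. van Waarde, ``Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback,'' arXiv:2608.19010, 2026.
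\bibitem{kz} M. A. Krasnosel'skii and P. P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.
\bibitem{brockett} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{yomdin} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem{kreiss} H.-O. Kreiss, ``Problems with different time scales for ordinary differential equations,'' \emph{SIAM J. Numer. Anal.}, vol. 16, 1979.
\bibitem{wasow} W. Wasow, \emph{Linear Turning Point Theory}. Springer, 1985.
\bibitem{greenberg} M. J. Greenberg, ``Rational points in Henselian discrete valuation rings,'' \emph{Publ. Math. IH\'ES}, vol. 31, 1966.
\bibitem{kailath} T. Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{kabamba} P. T. Kabamba, ``Control of linear systems using generalized sampled-data hold functions,'' \emph{IEEE Trans. Autom. Control}, vol. 32, 1987.
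\bibitem{fu} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{deimling} K. Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{teel} A. R. Teel and L. Praly, ``A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 5, 2000.
\bibitem{amann} H. Amann, ``A note on degree theory for gradient mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 85, 1982.
\end{thebibliography}

\end{document}
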